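# MINIMAX RATES FOR DENSITY ESTIMATION UNDER ASSOCIATION WITHOUT CONDITIONS ON JOINT DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** An $s$-Hölder density on the line is estimated from a stationary associated sequence for which only a bound on the covariances is known. For covariances $O(j^{-a})$ the minimax exponent of the $L^p[0,1]$ risk is found for all $a>0$ and $1\le p\le\infty$. The exact order is found when $a\ne1,3$ and $p$ avoids one critical value. For a decreasing doubling covariance bound, the $L^2$ rate of independent samples holds if and only if the cube roots of the bound are summable. For geometrically decreasing covariances the minimax uniform rate is $(\log^2n/n)^{s/(2s+1)}$.

**Keywords:** kernel estimation, association, minimax rates, mass on the diagonal, deviation inequalities.

**AMS Subject Classification (2020):** 62G07, 62G20, 62C20, 60E15.

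## 1. Introduction

Kernel estimation of a density from associated samples has been studied in Roussas [14], Dewan, Prakasa Rao [3], Masry [10] and Douge [4], among others. Rates close to those for independent samples are usually obtained from a condition on the covariances together with a condition on the joint distributions. Masry [10] requires joint densities. Oliveira [12] and Henriques, Oliveira [8] allow the pairs to put mass on the diagonal, assuming that this mass is summable and that the remaining part has a well behaved density. The method of [8] gives almost sure rates for geometrically decreasing covariances, but not for polynomially decreasing ones. For related notions of weak dependence, upper bounds were proved in Doukhan, Louhichi [5] and in Ragache, Wintenberger [13], who ask for the minimax rates in their framework. Under absolute regularity, Viennet [16] showed that the integrated risk can be controlled without conditions on joint densities. Under association we know of no minimax lower bound beyond those for independent samples.

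The present article determines what association and the covariances give by themselves. For an $s$-Hölder density and covariances $O(j^{-a})$, the minimax risk has exact order $n^{-r}$, with $r$ as follows.

| | $L^2[0,1]$ | uniform on $[0,1]$, or at a point |
|---|---|---|
| $0<a<1$ | $as/(2s+3)$ | $as/(2s+4)$ |
| $1<a<3$ | $s/(2s+3/a)$ | $s/(2s+4/a)$ |
| $a>3$ | $s/(2s+1)$ | $s/(2s+1+1/a)$ |

The kernel estimator attains all six rates. Theorem 4.4 treats every $L^p$, using an estimator that depends on neither $a$ nor $p$. For geometrically decreasing covariances, a logarithmic loss in the uniform rate cannot be avoided (Theorem 4.3).

Association also controls the mass on the diagonal. When the density is bounded, the probability of a tie is at most a multiple of the cube root of the covariance. The series $\sum_j\mathrm{Cov}^{1/3}(X_1,X_j)$ enters [8] through a bound on covariances of indicators, a question later studied in Demichev [2]. For decreasing doubling covariance bounds, we show that convergence of this series is exactly the condition for the independent $L^2$ rate (Theorem 4.6).

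The main new step is Lemma 3.3, which bounds the clustering of the sample in short intervals and takes the place of the conditions on joint distributions.

## 2. Definitions and assumptions

The variables $X_1,X_2,\dots$ are associated if any two coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance, whenever it exists. Nondecreasing functions of independent variables are associated (Esary, Proschan, Walkup [7]). For $0<h\le1$ put
$$\hat f_h(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big),\qquad Z_h=\hat f_h-\mathbb E\hat f_h,\qquad \gamma_j=\mathrm{Cov}(X_1,X_{1+j}).$$
We use the following assumptions.

**(A1)** The sequence is strictly stationary, associated and square integrable, with marginal density $f\le B$.

**(A2)** $K$ is of class $C^2$ and vanishes outside $[-1,1]$.

**(A3)** $\|f\|_{C^s}\le L$, $\int K=1$, and $\int u^iK(u)\,du=0$ for integers $1\le i<s$.

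**(A4)** $\gamma_j\le Aj^{-a}$ for $j\ge1$, where $A,a>0$.

Here $s,L>0$. The norm $\|f\|_{C^s}$ is the sum of the suprema over $\mathbb R$ of $|f|,\dots,|f^{(l)}|$, with $l=\lceil s\rceil-1$, and of the Hölder constant of order $s-l$ of $f^{(l)}$. Under (A2) and (A3) we take $B=L$, and Taylor's formula gives
$$|\mathbb E\hat f_h-f|\le C_bh^s,\qquad C_b=C_b(K,s,L).\tag{2.1}$$

Let $\|\cdot\|_p$ be the norm of $L^p[0,1]$. Given bounds $\bar\gamma_j$, the minimax risk is
$$R_{n,p}=\inf_{\hat g}\ \sup\ \mathbb E\|\hat g-f\|_p .$$
The infimum is over all estimators based on $X_1,\dots,X_n$. The supremum is over all sequences satisfying (A1), $\|f\|_{C^s}\le L$ and $\gamma_j\le\bar\gamma_j$ for $j\ge1$. Under (A4) we write
$$\alpha=\max(a,1),\quad d=\max(a,3),\quad\kappa=2\alpha s+d,\quad r=\min\Big\{\frac{as}\kappa,\ \frac{a(s+1/p)}{\kappa+1}\Big\}.\tag{2.2}$$
Positive constants $C,c$ may depend on $K,B,s,L,p$ and the covariance bound. They do not depend on $n$, $h$ or the particular sequence.

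For a finite set $D$ of indices let $N_D(\phi)=\sum_{j\in D}\phi(X_j)$ and $S_D(\phi)=N_D(\phi)-\mathbb EN_D(\phi)$. We write $N_T,S_T$ when $D=\{1,\dots,T\}$, and identify intervals with their indicators. A *dyadic block* is a set $\{(k-1)t+1,\dots,kt\}$ with $t$ a power of two. The truncation of $x$ to $[-u,u]$ is denoted $[x]_u$.

Under (A1) the function $H_j(u,v)=\mathrm{Cov}(1_{X_1>u},1_{X_{1+j}>v})$ is nonnegative and has integral $\gamma_j$. For Lipschitz $\phi$ put
$$\Gamma_j(\phi)=\iint|\phi'(u)\phi'(v)|\,H_j(u,v)\,du\,dv .$$
The next lemma is a form of the inequalities of Newman [11]; see also Bulinski, Shashkin [1].

**Lemma 2.1.** *Suppose (A1) holds.*

*(i) Let $D,D'$ be disjoint. Let $F$ and $G$ be real functions of $(\phi(X_i))_{i\in D}$ and $(\phi(X_j))_{j\in D'}$, Lipschitz in each coordinate with constants $L_F$ and $L_G$. Then*
$$|\mathrm{Cov}(F,G)|\le L_FL_G\sum_{i\in D,\,j\in D'}\Gamma_{|i-j|}(\phi).$$

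*(ii) If $|\phi_z'|\le1/\delta$ for all $z$, and at almost every point at most $m$ of these derivatives are nonzero, then $\sum_z\Gamma_j(\phi_z)\le m\gamma_j/\delta^2$.*

*(iii) Let the sets $D_k\subset\{1,\dots,n\}$ be at mutual distances greater than $T$. Let $Y_k$ be a function of $(\phi(X_i))_{i\in D_k}$ that is 1-Lipschitz in each coordinate. If the $Y_k^*$ are independent, with $Y_k^*$ distributed as $Y_k$, then for $x>0$*
$$\mathrm P\Big(\Big|\sum Y_k\Big|>2x\Big)\le\mathrm P\Big(\Big|\sum Y_k^*\Big|>x\Big)+\frac{Cn}{x^2}\sum_{j>T}\Gamma_j(\phi).$$

*Proof:* Let $\Phi'=|\phi'|$ and $F^*=L_F\sum_{i\in D}\Phi(X_i)$, and define $G^*$ likewise. As $F^*\pm F$ and $G^*\pm G$ are nondecreasing, $|\mathrm{Cov}(F,G)|\le\mathrm{Cov}(F^*,G^*)$. Hoeffding's identity gives (i).

For (ii), note that $\sum_z|\phi_z'(u)\phi_z'(v)|\le m/\delta^2$.

For (iii), apply (i) to real and imaginary parts, separating one $Y_k$ at a time. The characteristic functions of the two sums then differ at $t$ by at most $4t^2n\sum_{j>T}\Gamma_j(\phi)$. Conclude by Fourier inversion of $\Psi(\cdot/x)$, where $\Psi$ is smooth and $1_{[-1,1]}\le\Psi\le1_{[-2,2]}$. ∎

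Part (ii) says that all locations share the same covariance $\gamma_j$. For this reason we always sum over locations before estimating.

## 3. Main results

We begin with the mass near the diagonal, which is enough to control the integrated variance.

**Lemma 3.1.** *Under (A1), for $j\ge1$ and $\delta\ge0$,*
$$\mathrm P(|X_1-X_{1+j}|\le\delta)\le9B\delta+11(B^2\gamma_j)^{1/3}.$$

*Proof:* It suffices to treat $\delta>0$. Let $w=\delta+(\gamma_j/B)^{1/3}$. For $z\in w\mathbb Z$ let $\phi_z$ be the trapezoidal function equal to 1 on $[z,z+2w]$ and to 0 outside $(z-w,z+3w)$. Then $\sum_z\phi_z=3$ and $\mathbb E\phi_z(X_1)\le3Bw$. By Lemma 2.1, the probability is at most
$$\sum_z\mathbb E\,\phi_z(X_1)\phi_z(X_{1+j})\le9Bw+2\gamma_j/w^2 .\qquad∎$$

**Theorem 3.2.** *Under (A1) and (A2),*
$$nh\int_{\mathbb R}\mathrm{Var}\,\hat f_h(x)\,dx\le C\Big(1+\sum_{1\le j<n}\min\big(\gamma_j^{1/3},\gamma_j/h^2\big)\Big).$$
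*If $\sum_j\gamma_j^{1/3}<\infty$ and $h=h_n\to0$, the left side converges to the finite limit*
$$\Big(1+2\sum_{j\ge1}\mathrm P(X_1=X_{1+j})\Big)\int K^2 .$$

*Proof:* Let $\bar K(u)=\int K(v)K(u+v)\,dv$, and let $X'$ be an independent copy of $X_1$. The left side equals $b_0+2\sum_{1\le j<n}(1-j/n)b_j$, where
$$b_j=\frac1h\int\mathrm{Cov}\Big(K\Big(\frac{x-X_1}h\Big),K\Big(\frac{x-X_{1+j}}h\Big)\Big)dx=\mathbb E\bar K\Big(\frac{X_1-X_{1+j}}h\Big)-\mathbb E\bar K\Big(\frac{X_1-X'}h\Big).$$
For $j\ge1$, the first expression and Lemma 2.1 give $|b_j|\le C\gamma_j/h^2$. The second expression and Lemma 3.1 give $|b_j|\le C(h+\gamma_j^{1/3})$. Use the former bound when $\gamma_j<h^3$ and the latter otherwise. Finally $b_j\to\bar K(0)\,\mathrm P(X_1=X_{1+j})$ as $h\to0$, and dominated convergence applies. ∎

This is an integrated version of the variance formula of Oliveira [12], with no diagonal decomposition assumed.

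For stronger norms we must control many sample points at once. The idea of the next lemma is that an overcrowded interval is overcrowded during two separated periods of time. The resulting product of expectations is absorbed into the quantity being estimated, as in the inequality of Hoffmann-Jørgensen [9].

**Lemma 3.3.** *Suppose (A1) and (A4) hold with $a\neq3$. There are $\beta\ge B$ and $C_*$, depending only on $a,A,B$, with the following property. For every power of two $T$, all $\lambda,\delta>0$, and every finite family of disjoint intervals $J$ of length $\delta$,*
$$\sum_J\mathbb E\big(N_T(J)-\beta T\delta-\lambda\big)_+\le C_*\Big(1+\frac{\beta T\delta}\lambda\Big)\,T^{1+d-a}\lambda^{-d}.\tag{3.1}$$

*Proof:* Put
$$\nu=\min\Big\{\frac1{d+2},\frac{|a-3|}{2d+6}\Big\},\qquad\Lambda=\frac2{1-2^{-\nu}},\qquad\beta=40\Lambda(16\Lambda)^{d+1}B .$$
Write $\sigma=\beta T\delta/\lambda$ and $G=T^{1+d-a}\lambda^{-d}$. The left side of (3.1) is at most $T$, and it vanishes if $\lambda\ge T$. Taking $C_*\ge8^d$, we may therefore suppose $8<\lambda<T$. We argue by induction on $T$.

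Let $t_0$ be the power of two in $(\lambda/8,\lambda/4]$. For powers of two $t$ with $t_0\le t\le T/4$, set
$$\varepsilon_t=\max\{(t_0/t)^\nu,(t/T)^\nu\},\qquad\ell_t=\frac{\varepsilon_t\lambda}{8\Lambda},\qquad\delta_t=\frac{\varepsilon_t^{d+1}\ell_t}{6\beta t}.$$
Then $\varepsilon_t\le1$, $\sum_t\varepsilon_t\le\Lambda$ and $\sum_t\ell_t\le\lambda/8$.

*Step 1: reduction to separated blocks.* The function $y_J(D)=(N_D(J)-\beta|D|\delta)_+$ is subadditive over disjoint unions. Consider the dyadic blocks of length $t$ in $\{1,\dots,T\}$. Call $(D,D')$ a *$t$-pair* if $D'$ is the second or third block after $D$. There are at most $2T/t$ such pairs.

Fix $J$. Let $n_t$ be the maximum of $y_J(D)+y_J(D')$ over adjacent blocks. Let $m_t$ be the maximum of $\min(y_J(D),y_J(D'))$ over $t$-pairs. Among four consecutive blocks, those with $y_J>m_t$ lie within two adjacent positions. Hence $n_{2t}\le n_t+2m_t$.

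Moreover $n_{t_0}\le2t_0\le\lambda/2$ and $y_J(\{1,\dots,T\})\le n_{T/2}$. We also have
$$m_t\le2\ell_t+\sum_{t\text{-pairs}}W_J(D,D'),\qquad W_J(D,D')=(y_J(D)-\ell_t)_+\,1_{\{y_J(D')>2\ell_t\}} .$$
Summing over $t$ gives
$$\big(N_T(J)-\beta T\delta-\lambda\big)_+\le2\sum_t\sum_{t\text{-pairs}}W_J(D,D').\tag{3.2}$$

*Step 2: one pair.* Fix a $t$-pair. Assign each $J$ to the point $z\in\delta_t\mathbb Z$ with $z\le\inf J<z+\delta_t$, and keep only the points $z_1<z_2<\cdots$ so obtained. Let $\phi_z$ be the trapezoidal function equal to 1 on $[z,z+\delta+\delta_t]$ and to 0 outside
$$J_z=(z-\delta_t,\ z+\delta+2\delta_t).$$
This interval has length $\delta'=\delta+3\delta_t$. Since $z_{i+5}-z_i\ge\max(5\delta_t,5\delta-\delta_t)\ge\delta'$, the $J_z$ split into five families of disjoint intervals.

Put $U_z=(N_D(\phi_z)-\beta t\delta-\ell_t)_+$, and define $U_z'$ in the same way from $D'$. For $u\ge0$ the map $x\mapsto(x-u)_+$ is superadditive on $[0,\infty)$, so
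$$\sum_JW_J(D,D')\le\sum_zU_z\min(1,U_z'/\ell_t).$$
As $3\beta t\delta_t\le\ell_t/2$, we have $U_z\le(N_D(J_z)-\beta t\delta'-\ell_t/2)_+$, and similarly for $U_z'$. With $\sigma'=2\beta t\delta'/\ell_t$, the induction hypothesis and Markov's inequality give
$$\sum_z\mathbb EU_z\le5C_*(1+\sigma')\,t^{1+d-a}(\ell_t/2)^{-d},\qquad\mathrm P(U_z'>0)\le\frac B\beta\,\frac{\sigma'}{1+\sigma'}.$$
The distance between $D$ and $D'$ exceeds $t$. By Lemma 2.1 (i) and (ii),
$$\sum_J\mathbb EW_J(D,D')\le5C_*\frac B\beta\,\sigma'\,t^{1+d-a}(\ell_t/2)^{-d}+\frac{5At^{2-a}}{\ell_t\delta_t^2}.\tag{3.3}$$

*Step 3: summation.* Since $t/T\le\varepsilon_t^{d+2}$,
$$\sigma'=\frac{16\Lambda\sigma t}{T\varepsilon_t}+\varepsilon_t^{d+1}\le16\Lambda(1+\sigma)\varepsilon_t^{d+1}.$$
According to (3.2), we multiply (3.3) by $4T/t$ and sum over $t$. The first terms contribute at most
$$20(16\Lambda)^{d+1}\frac B\beta\,C_*(1+\sigma)G\sum_t\varepsilon_t\le\tfrac12C_*(1+\sigma)G .$$
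The second terms contribute at most $CT\lambda^{-3}\sum_tt^{3-a}\varepsilon_t^{-2d-5}$.

Note that $\nu(2d+5)<|a-3|$. If $a>3$, the bound $\varepsilon_t\ge(t_0/t)^\nu$ shows that the last sum is at most $Ct_0^{3-a}$. If $a<3$, the bound $\varepsilon_t\ge(t/T)^\nu$ shows that it is at most $CT^{3-a}$. In both cases the second terms contribute at most $C'G$, with $C'$ independent of $C_*$. The choice $C_*=\max(8^d,2C')$ closes the induction. ∎

Call $\phi_1,\dots,\phi_m$ an *$h$-system* if $m\le1/h$, each $\phi_i$ is bounded by 1 in absolute value and is $(1/h)$-Lipschitz, and the $\phi_i$ vanish outside disjoint intervals $J_i$ of length $2h$. Put $v=h^{1-d/a}$, so that $v\ge\max(1,h^{1-3/a})$.

**Lemma 3.4.** *Suppose (A1) and (A4) hold with $a>1$, $a\ne3$. For every $h$-system and every power of two $T$,*
$$\sum_{i=1}^m\mathrm{Var}\,S_T(\phi_i)\le CTv\,(mh)^{1-1/a}.$$
*In particular, the $k$-th largest of these variances is at most $CThv\,(kh)^{-1/a}$.*

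*Proof:* Let $w=mh$ and $u_0=4\beta vw^{-1/a}$. Let $T_*$ be the largest power of two not exceeding $(wh^3)^{-1/a}$.

Suppose first that $T\le T_*$. Then $4\beta Th\le u_0$ and $T^{d-a}u_0^{-d}\le Cw$. We use $N^2=2\int_0^\infty(N-u)_+\,du$. For $u\le u_0$ we bound $\mathbb E(N_T(J_i)-u)_+$ by $2BTh$. For $u>u_0$ we apply Lemma 3.3 with $\lambda=u/2$. This gives
$$\sum_i\mathrm{Var}\,S_T(\phi_i)\le\sum_i\mathbb EN_T(J_i)^2\le4BTwu_0+CT^{1+d-a}u_0^{1-d}\le CTwu_0 .$$

If $T>T_*$, split the sample into blocks of length $T_*$. By the first case and the Cauchy–Schwarz inequality, equal or adjacent blocks contribute at most $CTwu_0$. By Lemma 2.1, the other pairs of blocks contribute at most
$$2Th^{-2}\sum_{j>T_*}\gamma_j\le CTh^{-2}T_*^{1-a}\le CTh^{1-3/a}w^{1-1/a}.$$
For the last statement, apply the bound to the $k$ functions with the largest variances. ∎

We now use the blocking and approximation to independence of [8]. Lemma 3.3 allows us to truncate each block sum at a level of the order of the block length times $h$, so much longer blocks can be used.

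**Lemma 3.5.** *Suppose (A1) and (A4) hold with $a\ne1,3$. For every $h$-system, $n\ge1$ and $y>0$,*
$$\sum_i\mathrm P\big(|S_n(\phi_i)|>nhy\big)\le Cn^{-a}h^{-d-1}\big(y^{-2\alpha}+y^{-1-\alpha}\big).\tag{3.4}$$

*Proof:* If $a<1$, Lemma 2.1 gives $\sum_i\mathrm{Var}\,S_n(\phi_i)\le Cn^{2-a}h^{-2}$, and Chebyshev's inequality suffices.

Let $a>1$, $\lambda=nhy$ and $u=\lambda/(64a)$. The right side of (3.4) is $C(Q+Q')$, where
$$Q=h^{-1}(nhv/\lambda^2)^a,\qquad Q'=nv^a\lambda^{-1-a}.$$
If $u<8\beta h$, then $Q\ge c/h\ge cm$ and there is nothing to prove. Otherwise let $T$ be the largest power of two with $8\beta Th\le u$ and $T\le2n$. Let $M=\lfloor n/T\rfloor$, and let $D_1,\dots,D_{M+1}$ be the first dyadic blocks of length $T$. If $M\ge1$, then $T>u/(16\beta h)$.

Let $\Omega_i$ be the event that $N_{D_k}(J_i)>u$ for some $k\le M+1$. We have $1_{\{N>u\}}\le\frac2u(N-2\beta Th-u/4)_+$ and $(M+1)T\le3n$. So Lemma 3.3 gives
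$$\sum_i\mathrm P(\Omega_i)\le CnT^{d-a}u^{-d-1}\le CQ'.$$
Outside $\Omega_i$, every subset $D$ of one of these blocks has $|S_D(\phi_i)|\le u+2BTh\le2u$. This settles the case $M=0$.

Let $M\ge1$ and put $V_i=M\,\mathrm{Var}\,S_T(\phi_i)$. Consider an $i$ with $V_i\le u^2$, and let $Y_k=[S_{D_k}(\phi_i)]_{2u}$ for $k\le M$. Since $(|x|-2u)_+\le x^2/(8u)$, we have $|\sum_k\mathbb EY_k|\le u$.

Let $Z^{od}$ and $Z^{ev}$ be the sums of $Y_k-\mathbb EY_k$ over odd and even $k$. Outside $\Omega_i$, the inequality $|S_n(\phi_i)|>\lambda$ forces $\max(|Z^{od}|,|Z^{ev}|)>\lambda/4$.

For independent centered summands bounded by $4u$, with total variance at most $V_i$, Bennett's inequality bounds the two-sided tail at $x$ by $2(eV_i/(4ux))^{x/(4u)}$. At $x=\lambda/8$ the exponent is $2a$. Lemma 2.1 (iii) therefore yields
$$\mathrm P(|S_n(\phi_i)|>\lambda)\le\mathrm P(\Omega_i)+C\min\{1,(V_i/\lambda^2)^{2a}\}+\frac{Cn}{\lambda^2}\sum_{j>T}\Gamma_j(\phi_i).$$
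For a suitable $C$ this is trivially true also when $V_i>u^2$.

Now sum over $i$. By Lemma 3.4, the middle terms add up to at most $C\sum_{k\ge1}\min(1,Q^2/k^2)\le CQ$. The last terms add up to at most
$$Cn\lambda^{-2}h^{-2}T^{1-a}\le Cnh^{a-3}\lambda^{-1-a}\le CQ'.\qquad∎$$

**Theorem 3.6.** *Suppose (A1), (A2) and (A4) hold with $a\ne1,3$. Divide $[0,1]$ into $\lceil1/h\rceil$ equal intervals $I_k$. For all $n\ge1$, $h\le1$ and $y>0$,*
$$\sum_k\mathrm P\Big(\sup_{I_k}|\hat f_h-\mathbb E\hat f_h|>y\Big)\le Cn^{-a}h^{-d-1}\big(y^{-2\alpha}+y^{-1-\alpha}\big).\tag{3.5}$$

*Proof:* Denote the right side by $C\mu(y)$. For fixed $x$, the functions $K((x+2hi-\cdot)/h)$, $0\le i<\lceil1/(2h)\rceil$, form an $h$-system up to a constant factor. Integrating (3.4) over $x\in[0,2h]$, and then over the level, gives
$$\int_0^1\mathbb E\big(|Z_h(x)|-y/4\big)_+\,dx\le Chy\,\mu(y).$$
The same holds for $hZ_h'$, which corresponds to the kernel $K'$. Since $\sup_{I_k}|Z_h|\le|I_k|^{-1}\int_{I_k}(|Z_h|+h|Z_h'|)$,
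$$\frac y2\,1_{\{\sup_{I_k}|Z_h|>y\}}\le\frac2h\int_{I_k}\Big((|Z_h|-y/4)_++(h|Z_h'|-y/4)_+\Big).$$
Take expectations and sum over $k$. ∎

The dependence may be much stronger at some locations than at others. To allow for this, we truncate the differences between successive bandwidths at the bound given by (2.1):
$$\tilde f=\hat f_1+\sum_{h\in\{1,\frac12,\frac14,\dots\}}\big[\hat f_{h/2}-\hat f_h\big]_{2C_bh^s}.$$
This is the kernel analogue of truncating wavelet coefficients at their known bounds. The series converges uniformly, and $\tilde f$ depends only on $K$, $s$, $L$ and the sample.

**Theorem 3.7.** *Suppose (A1)–(A4) hold with $a\ne1,3$. Let $n\ge2$ and $1\le p\le\infty$.*

*(i) $\mathbb E\|\tilde f-f\|_p\le Cn^{-r}$ if $p\ne\kappa/s$. For $p=\kappa/s$ the bound is $Cn^{-r}\log n$.*

*(ii) $\mathbb E\|\hat f_h-f\|_p\le Cn^{-r}$ for $p\le2$ with $h=n^{-a/\kappa}$, and for $p=\infty$ with $h=n^{-a/(\kappa+1)}$.*

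*Proof:* In (ii) we have $h^s=n^{-r}$. For $p\le2$, Theorem 3.2 gives $\int\mathrm{Var}\,\hat f_h\le Ch^{2s}$. For $p=\infty$ we have $n^{-a}h^{-d-1}=h^{2\alpha s}$, and integrating (3.5) over $y\ge h^s$ gives $\mathbb E\|Z_h\|_\infty\le Ch^s$. In both cases add (2.1).

For (i), note that $\hat f_{h/2}-\hat f_h$ has bandwidth $h$ and kernel $2K(2u)-K(u)$, which satisfies (A2). Its mean lies in the truncation interval, and these means add up to $f-\mathbb E\hat f_1$. Also $\hat f_1$ is bounded. It is therefore enough to bound the sum, over $h=1,\frac12,\frac14,\dots$, of
$$e(h)=\mathbb E\big\|\min(Ch^s,|Z_h|)\big\|_p$$
for an arbitrary kernel satisfying (A2).

Let $\mathcal N(y)$ be the number of $k$ with $\sup_{I_k}|Z_h|>y$. With the convention $0^0=0$,
$$e(h)\le\sum_{y\in2^{\mathbb Z},\ y\le Ch^s}2y\,\mathbb E\big(h\mathcal N(y)\big)^{1/p}.$$
As $\mathcal N$ is integer valued, $\mathbb E\mathcal N^{1/p}\le\min\{\mathbb E\mathcal N,(\mathbb E\mathcal N)^{1/p}\}$. Moreover $h\mathcal N\le2$. Hence, for $0<\tau\le1$ and $y\le C$, Theorem 3.6 gives
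$$\mathbb E(h\mathcal N(y))^{1/p}\le Ch^{\min(\tau,1/p)}\big(n^{-a}h^{-d-1}y^{-2\alpha}\big)^\tau .$$
For $\tau<1/(2\alpha)$ the sum over $y$ is geometric, and
$$e(h)\le C_\tau n^{-a\tau}h^{\vartheta(\tau)},\qquad\vartheta(\tau)=s-(\kappa+1)\tau+\min(\tau,1/p).$$
The function $\vartheta$ vanishes at $\tau_*=r/a\in(0,1/(2\alpha))$.

If $p\ne\kappa/s$, then $\tau_*\ne1/p$, so $\vartheta$ is linear near $\tau_*$, with some slope $-\varsigma<0$. Taking $\tau=\tau_*\pm\varepsilon$ for small $\varepsilon$ gives
$$e(h)\le Cn^{-r}\min\{(n^ah^\varsigma)^\varepsilon,(n^ah^\varsigma)^{-\varepsilon}\},$$
whose sum over $h$ is at most $Cn^{-r}$.

If $p=\kappa/s$, use $\tau=\tau_*$ for $h\ge1/n$. For $h<1/n$ use $e(h)\le Ch^s$ and $r\le s$. ∎

## 4. Some examples and convergence rates

We now construct associated sequences on which no estimator can do better. We use three standard bounds in terms of the Kullback–Leibler divergence $\mathrm{KL}$ between laws of the sample (Tsybakov [15], Theorems 2.2, 2.12 and 2.5).

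* **Two points.** If two laws have $\mathrm{KL}\le1$ and their marginal densities are at distance $\Delta$, the minimax risk is at least $c\Delta$.
* **Assouad.** Let $P_\omega$, $\omega\in\{0,1\}^M$, have marginals $f_0+\sum\omega_kg_k$, where the $g_k$ have disjoint supports and $\|g_k\|_1=\Delta$. If $\mathrm{KL}(P_{\omega'},P_\omega)\le1$ whenever $\omega'$ comes from $\omega$ by changing one 0 into 1, the minimax $L^1$ risk is at least $cM\Delta$.
* **Fano.** Let $P_0,\dots,P_M$, $M\ge2$, have marginals at mutual distances at least $\Delta$. If $\mathrm{KL}(P_k,P_0)\le\frac1{10}\log M$ for all $k$, the minimax risk is at least $c\Delta$.

Independent sequences belong to all our classes, so the classical bound $R_{n,p}\ge R_{n,1}\ge cn^{-s/(2s+1)}$ always holds.

Fix a smooth compactly supported density $f_0$ with $\|f_0\|_{C^s}\le L/2$ that equals a constant $b>0$ on $[0,1]$. It can be obtained by dilation. Fix also a smooth density $\psi$ with compact support in $(0,1)$.

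The first examples are driven by moving maxima, a variant of the moving minima considered in [8].

**Lemma 4.1.** *Let $q_\xi$, $\xi\in\{0,1\}^M$, be compactly supported densities, stochastically nondecreasing in $\xi$, with means $m(\xi)$. Let $\xi$ have independent Bernoulli coordinates with parameters $\pi_k$, and let $T\ge1$ be an integer. There is a stationary associated sequence with marginal density $\mathbb Eq_\xi$ and*
$$\gamma_j\le\mathrm{Var}\,m(\xi)\cdot1_{\{j<T\}}.$$
*If one $\pi_k\le1/2$ is multiplied by $1+\eta$, with $0<\eta\le1/2$, the divergence of the new law of the sample from the old one is at most $32\pi_k\eta^2(1+n/T)$.*

*Proof:* Take independent Bernoulli variables $\zeta_{k,j}$ with parameters $z(\pi_k)$, where $z(\pi)=1-(1-\pi)^{1/T}$. Let $\xi_j$ have coordinates $\max(\zeta_{k,j},\dots,\zeta_{k,j+T-1})$. Let $X_j$ be the quantile of $q_{\xi_j}$ at $U_j$, where the $U_j$ are further independent uniform variables.

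The $X_j$ are nondecreasing functions of independent variables, hence associated. Their covariances are those of the $m(\xi_j)$, which gives the bound on $\gamma_j$.

We have $\pi/T\le z(\pi)\le\pi$, and $z'\le4/T$ on $[0,3/4]$. Each of the $n+T-1$ relevant variables $\zeta_{k,j}$ thus has chi-square divergence at most $32\pi_k\eta^2/T$. This bounds its contribution to $\mathrm{KL}$. ∎

In the next example the sequence occasionally favours one short interval for a long time.

**Lemma 4.2.** *Let $1\le M\le1/(2h)$, $T\ge1$, and let $\varepsilon>0$ be small enough in terms of $s$ and $L$. There are stationary associated laws $P_0,\dots,P_M$ with marginals $f_k$ such that $\|f_k\|_{C^s}\le L$ and*
$$\gamma_j\le2\varepsilon^2Mh\,1_{\{j<T\}},\qquad\|f_k-f_l\|_p\ge\tfrac12\varepsilon^2h^{s+1/p}\ \ (k\ne l),\qquad\mathrm{KL}(P_k,P_0)\le32\varepsilon^2h^{2s+1}\Big(1+\frac nT\Big).$$

*Proof:* Let $\psi_0(x)=2\psi(2x)$ and $\psi_k(x)=h^{-1}\psi((x-\frac12)/h-k+1)$ for $1\le k\le M$. Their supports are disjoint and lie in $[0,1]$ in increasing order. Let $\iota(\xi)$ be the largest $k$ with $\xi_k=1$, or 0 if there is none.

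Under $P_0$ take all $\pi_l=h$. Under $P_k$ multiply $\pi_k$ by $1+\eta$, where $\eta=\varepsilon h^s$. Apply Lemma 4.1 to
$$q_\xi=f_0+\varepsilon\Big(\psi_{\iota(\xi)}-\sum_lP_0(\iota=l)\psi_l\Big).$$
The sum is at most $2\sup\psi$, so the $q_\xi$ are densities. They are stochastically nondecreasing, and $\mathrm{Var}\,m(\xi)\le\varepsilon^2\mathrm P(\iota\ne0)\le2\varepsilon^2Mh$.

The marginal of $P_0$ is $f_0$, and
$$f_k-f_0=\varepsilon\sum_l\big(P_k(\iota=l)-P_0(\iota=l)\big)\psi_l .$$
Each difference of probabilities is at most $h\eta$ in absolute value, so $\|f_k-f_0\|_{C^s}\le C\varepsilon^2$. The difference is at least $h\eta/2$ for $l=k$, and is nonpositive for $l\ne k$. Restricting to the support of $\psi_k$ gives the separation. ∎

### 4.1. Geometrically decreasing covariances

**Theorem 4.3.** *Let $\bar\gamma_j=A\rho^j$ with $A>0$ and $0<\rho<1$. Then $R_{n,p}\asymp n^{-s/(2s+1)}$ for $1\le p<\infty$, whereas*
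$$R_{n,\infty}\asymp\Big(\frac{\log^2n}n\Big)^{s/(2s+1)}.$$
*Under (A2) and (A3), the estimator $\hat f_h$ with $h=(\log^2n/n)^{1/(2s+1)}$ attains the uniform rate in mean and almost surely.*

*Proof:* For finite $p$, apply Theorem 3.7 with $a$ large.

For the uniform lower bound, use Lemma 4.2 with the stated $h$ and
$$M=\lfloor h^{-1/2}\rfloor,\qquad T=\Big\lceil\frac{\log h}{2\log\rho}\Big\rceil .$$
For $j<T$ we have $Mh\le\rho^j$. For small $\varepsilon$ and large $n$, the covariance bound holds and $\mathrm{KL}\le C\varepsilon^2\log n\le\frac1{10}\log M$. Fano's bound gives $R_{n,\infty}\ge ch^s$.

The uniform upper bound is a standard blocking argument; compare [4, 8]. Use blocks of length $T=\lceil C_1\log n\rceil$, the last possibly shorter. For $\phi=K((x-\cdot)/h)$, the centered block sums are bounded by $CT$, and their variances add up to at most $CnTh$. Apply Lemma 2.1 (iii) and Bernstein's inequality to the odd and to the even blocks. For large $n$,
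$$\mathrm P(|Z_h(x)|>C_2h^s)\le4\exp\big(-cC_2^2nh^{2s+1}/T\big)+Cnh^{-2}\rho^T .$$
Choosing first $C_1$ and then $C_2$ large makes this $O(n^{-5})$. Since $|Z_h'|\le Ch^{-2}$, a grid of mesh $n^{-2}$ gives $\mathrm P(\|Z_h\|_\infty>Ch^s)=O(n^{-3})$. Conclude with (2.1), the bound $|Z_h|\le C/h$ and the Borel–Cantelli lemma. ∎

### 4.2. Polynomially decreasing covariances

**Theorem 4.4.** *Let $\bar\gamma_j=Aj^{-a}$ with $A,a>0$, let $1\le p\le\infty$, and let $\kappa,r$ be given by (2.2). If $a\ne1,3$ and $p\ne\kappa/s$, then*
$$R_{n,p}\asymp n^{-r}.$$
*In the remaining cases $R_{n,p}=n^{-r+o(1)}$. For $a\ne1,3$, the minimax mean absolute error at a fixed point has the same order as $R_{n,\infty}$.*

*Proof:* The upper bounds come from Theorem 3.7. For $a\in\{1,3\}$, apply it with slightly smaller exponents and use the continuity of $r$. It remains to prove, for every $a>0$,
$$R_{n,1}\ge cn^{-as/\kappa},\qquad R_{n,p}\ge cn^{-a(s+1/p)/(\kappa+1)}.\tag{4.1}$$

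*Case $a\ge3$.* The first bound is the one for independent samples. For the second, use Lemma 4.2 with $M=1$, $h=n^{-a/(\kappa+1)}$ and $T=\lceil h^{-1/a}\rceil$. Then $h\le j^{-a}$ for $j<T$, and $nh^{2s+1}/T\le1$. For small $\varepsilon$ the two point bound applies.

*Case $a<3$.* For the first bound take $h=n^{-a/\kappa}$ and $M=\lfloor1/h\rfloor$. For the second take $h=n^{-a/(\kappa+1)}$ and $M=1$. In both cases $Mh^{4+2\alpha s}\le n^{-a}$. Put
$$(\theta,\eta,T)=\begin{cases}(\varepsilon h^s,\ \varepsilon,\ n),&a\le1,\\ (\varepsilon,\ \varepsilon h^s,\ \lceil nh^{2s}\rceil),&a>1.\end{cases}$$
Apply Lemma 4.1 with
$$g_k(x)=-\theta\psi'(x/h-k+1),\qquad q_\xi=f_0+\sum_k(\xi_k-\tfrac12)g_k,\qquad\pi_k=\tfrac12(1+\omega_k\eta),$$
where $\omega\in\{0,1\}^M$.

The integrals $\int_{-\infty}^xg_k$ are nonpositive, so $q_\xi$ is stochastically nondecreasing. As $\int xg_k(x)\,dx=\theta h^2$, we get $\gamma_j\le M\theta^2h^41_{\{j<T\}}\le\varepsilon^2j^{-a}$.

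The marginals are $f_0+\frac\eta2\sum_k\omega_kg_k$. Since $\eta\theta=\varepsilon^2h^s$, they lie in the Hölder ball for small $\varepsilon$. Changing one $\omega_k$ from 0 to 1 gives $\mathrm{KL}\le32\varepsilon^2$ and moves the marginal by $c\varepsilon^2h^{s+1/p}$ in $L^p$. Assouad's bound and the two point bound give (4.1).

Finally, the two marginals used when $M=1$ differ by $ch^s$ at some point. The class is invariant under translations, so this point may be placed anywhere. ∎

For $a>3$ the independent rate therefore holds when $p<a(2+1/s)$ and fails when $p>a(2+1/s)$.

We next derive the almost sure rate that was missing in [8]. It is within a factor $\log n$ of the minimax risk.

**Corollary 4.5.** *Suppose (A1)–(A4) hold with $a\ne1,3$. Let $h_n=2^{-ka/(\kappa+1)}$ for $2^{k-1}<n\le2^k$. Then, almost surely,*
$$\|\hat f_{h_n}-f\|_\infty=O\big(n^{-as/(\kappa+1)}\log n\big).$$

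*Proof:* Fix $k$ and write $h=h_{2^k}$. For $0\le j\le k$, consider the event that one of the $2^j$ dyadic blocks $D\subset\{1,\dots,2^k\}$ of length $2^{k-j}$ satisfies
$$\sup_{x\in[0,1]}\big|S_D\big(K((x-\cdot)/h)\big)\big|>\frac{2^kh^{1+s}k}{(j+1)^2}.$$
By Theorem 3.6, its probability is at most
$$C\,2^{-j|a-1|}(j+1)^{4\alpha}k^{-2\alpha}+C\,1_{\{a>1\}}(j+1)^{2+2a}h^{s(a-1)}.$$
This is summable over all pairs $j\le k$, so almost surely only finitely many of these events occur.

Each set $\{1,\dots,n\}$ is a disjoint union of dyadic blocks of different lengths. Hence, for large $k$, $\|Z_h\|_\infty\le Ckh^s$ for all $2^{k-1}<n\le2^k$. Add (2.1). ∎

### 4.3. The series of cube roots

The last example makes ties as frequent as Lemma 3.1 allows, at many lags simultaneously.

**Theorem 4.6.** *Let the positive bounds $\bar\gamma_j$ be nonincreasing and tend to 0. Suppose they are doubling, that is, $\inf_j\bar\gamma_{2j}/\bar\gamma_j>0$. Then, for $1\le p\le2$,*
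$$R_{n,p}=O\big(n^{-s/(2s+1)}\big)\quad\Longleftrightarrow\quad\sum_j\bar\gamma_j^{1/3}<\infty .$$
*If $\bar\gamma_j=Aj^{-3}$, then $R_{n,p}\asymp(\log n/n)^{s/(2s+1)}$ for these $p$.*

*Proof:* The upper bounds follow from Theorem 3.2 and (2.1). We turn to the lower bounds.

*Time scales.* Let $C_0>\bar\gamma_1$ be a large constant. For $k\ge0$ let $T_k$ be the largest $j$ with $\bar\gamma_j\ge C_08^{-k}$, and put $\varrho_k=e^{-1/T_k}$. If there is no such $j$, put $T_k=\varrho_k=0$. Let $k(j)=\min\{k:T_k\ge j\}$, so that
$$C_08^{-k(j)}\le\bar\gamma_j<8C_08^{-k(j)}.$$
By doubling, there are constants $l,q$ with $T_{k+l}\ge2T_k$ and $\bar\gamma_i\le C(j/i)^q\bar\gamma_j$ for $i\le j$. Consequently
$$\sum_{k\ge k(j)}\frac j{T_k}\le C,\qquad\sum_{k:\,1\le T_k<j}\Big(\frac j{T_k}\Big)^q\varrho_k^j\le C.\tag{4.2}$$
None of these constants depends on $C_0$.

*The sequence.* Let $h=2^{-k_0}$, and consider the tree of dyadic subintervals of $[0,1]$ of levels $0,\dots,k_0$. Attach to the nodes independent stationary Markov chains. At each step, a chain of level $k$ keeps its value with probability $\varrho_k$ and is otherwise redrawn from its stationary law.

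At an inner node the stationary law is uniform on {left, right}. At the leaf $[(i-1)h,ih]$ it has density
$$h^{-1}\big(1+\varepsilon\omega_ih^s\psi''(x/h-i+1)\big),\qquad\omega_i\in\{0,1\},$$
whose mean is the midpoint of the leaf. At time $j$, follow the current directions from the root, and let $Y_j$ be the value at the leaf reached.

Take further independent variables $X_j^0$ with density $f_0$. Set $X_j=Y_j$ if $X_j^0\in[0,1]$, and $X_j=X_j^0$ otherwise.

Each chain is stochastically monotone. Through conditional quantiles, it is therefore a nondecreasing function of independent uniform variables. The variable $X_j$ is nondecreasing in $X^0_j$ and in the states of the chains, so the sequence is associated. Its marginal density is
$$f_0+b\varepsilon h^s\sum_i\omega_i\psi''(x/h-i+1),$$
which lies in the Hölder ball for small $\varepsilon$.

*Covariances.* The paths at times 1 and $1+j$ reach the same node of level $k$ with probability
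$$p_k(j)=\prod_{i<k}\frac{1+\varrho_i^j}2\le C2^{-\min(k,k(j))},$$
where the inequality follows from (4.2).

Write $Y_j-\frac12$ as the sum of the displacements between the midpoints of successive nodes on the path, followed by the displacement inside the leaf. The term of level $k$ is bounded by $2^{-k}$. It is centered given all the chains of levels less than $k$, so terms of different levels are uncorrelated. Hence, by (4.2),
$$\gamma_j=b^2\,\mathrm{Cov}(Y_1,Y_{1+j})\le\sum_{k\le k_0}4^{-k}p_k(j)\varrho_k^j\le C\sum_{k<k(j)}8^{-k}\varrho_k^j+C8^{-k(j)}\le\frac C{C_0}\bar\gamma_j .$$
Fix $C_0$ so large that $\gamma_j\le\bar\gamma_j$.

*Ties.* Put $u_0=1$ and $u_j=\mathrm P(Y_{1+j}=Y_1)=p_{k_0}(j)\varrho_{k_0}^j$. If $\bar\gamma_j\ge C_0h^3$, that is, if $k(j)\le k_0$, then (4.2) gives
$$u_j\ge2^{-k(j)}\prod_{k=k(j)}^{k_0}\varrho_k^j\ge c\,\bar\gamma_j^{1/3}.$$
Therefore $\sum_{j<n}u_j\ge cV_n(h)$, where
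$$V_n(h)=1+\sum_{1\le j<n,\ \bar\gamma_j\ge C_0h^3}\bar\gamma_j^{1/3}.$$

Up to a null set, $Y_{1+j}=Y_1$ means that the leaf of $Y_1$ has not been redrawn and that all its ancestors again point towards it. These times form a renewal process.

We count distinct values as for the range of a random walk (Dvoretzky, Erdős [6]). Let $w_m$ be the probability that $Y_1$ is not repeated in the next $m$ steps. Decomposing at the last repetition gives $\sum_{j=0}^mu_jw_{m-j}=1$. Summing over $m<2n$ yields
$$\Big(\sum_{j<n}u_j\Big)\Big(\sum_{m<n}w_m\Big)\le2n .$$
The expected number of distinct values among $Y_1,\dots,Y_n$ is $\sum_{m<n}w_m$. It is thus at most $Cn/V_n(h)$.

*Conclusion.* Reveal the inner chains, the redrawing times and the $X_j^0$. Their law does not depend on $\omega$. The sample is then determined by one independent draw for each distinct value of $Y$.

By symmetry, each leaf supplies on average at most $Cnh/V_n(h)$ draws. When its $\omega_i$ changes from 0 to 1, each draw contributes at most $C\varepsilon^2h^{2s}$ to the divergence. For small $\varepsilon$, Assouad's bound gives
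$$R_{n,1}\ge ch^s\quad\text{whenever }h=2^{-k_0}\text{ and }nh^{2s+1}\le V_n(h).$$

Suppose the series diverges, and fix any $Q>0$. For large $n$ the condition holds for the largest dyadic $h\le(Q/n)^{1/(2s+1)}$. Hence $n^{s/(2s+1)}R_{n,1}\to\infty$.

If $\bar\gamma_j=Aj^{-3}$, the condition holds for some dyadic $h\asymp(\log n/n)^{1/(2s+1)}$. ∎
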